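# Incentive Compatible Active Learning and Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter uses adaptive pairwise comparisons to learn the belief of an expected utility subject, which lies in a known class $\Theta$ of distributions on $n$ states. Echenique and Prasad asked whether a combinatorial dimension governs the complexity of incentive compatible learning. We answer this for belief elicitation, at the level of costs polynomial in $\log n$ and the inverse accuracy. Cost counts both the questions and the stakes needed to make misleading answers unattractive. If truthful answers must be optimal throughout an inverse polynomial neighborhood of $\Theta$, polynomial cost is attainable exactly when the statistical query dimension of $\Theta$ is polynomial. If they must be optimal only on $\Theta$, it is attainable exactly when a deterministic algorithm learns truthful subjects with polynomially many comparisons.

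Requiring truthful answers to be optimal for every belief also limits adaptivity. For classes with bounded likelihood ratios, such a mechanism yields a statistical query algorithm whose number of rounds is logarithmic in the stakes. Conversely, a statistical query algorithm can be incentivized by multiplying the stakes by a polynomial factor per round. We exhibit a class that is learnable from $O(\log^2 n)$ truthful comparisons, but for which every mechanism that is incentive compatible for all beliefs has cost $n^{\Omega(1)}$.

## 1 Introduction

We study which adaptive experiments can be made incentive compatible. An experimenter, Alice, wants to learn what a subject, Bob, believes about the joint outcome of many uncertain events. She offers him choices between bets, and selects each pair in light of his earlier answers. There are too many states to ask about one at a time, so she relies on a model: a set $\Theta$ of beliefs that Bob may hold. Bob knows her procedure and will misreport if this leads him to better bets.

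Echenique and Prasad [EP20] introduced this problem. For unrestricted beliefs on $n$ states, they gave an approximately incentive compatible algorithm with $\tilde O(n^{3/2})$ questions. They asked whether some analogue of the VC dimension captures the complexity of incentive compatible learning in general, and whether that complexity can be logarithmic in the covering number of $\Theta$.

An answer has to account for the strength of incentives. If Alice pays a flat fee, every algorithm is incentive compatible, but Bob has no reason to answer carefully. Echenique and Prasad accordingly show that, with their algorithm, best responses also lead to accurate estimates. We make this requirement quantitative. Payments lie in $[0,1]$, and Alice must be accurate whenever Bob's strategy is within $\gamma$ of optimal. If Bob ignores differences of less than a dollar, she needs a prize of $1/\gamma$ dollars. We call $1/\gamma$ the *stakes*. The *cost* of a mechanism is the number of questions times the stakes.

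An answer must also say for whom truthfulness is optimal. Alice's model is unlikely to be exactly right. She may want truthfulness to be optimal for beliefs close to $\Theta$, or even for all beliefs, so that she can honestly tell every subject that lying does not pay. These requirements turn out to correspond to different models of learning.

Experimenters have several ways to incentivize adaptive designs, for example selecting the paid question in advance [JBB+21]; see [ACH18] for the theory of paying one random question. The strength of incentives under bounded payments has been studied for direct reports [HLSW20], and the communication overhead of incentives for social choice rules [FS09]. Our results connect these topics with Kearns's statistical query model [Kea98], in which a learner sees expectations only up to an additive tolerance. The dimension we use is a version of Feldman's statistical dimension [Fel17], which characterizes that model. The closest analogue of our main theorem is the equivalence of statistical queries and locally private learning [KLN+11].

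### Summary of results

We consider families of type spaces $\Theta\subseteq\Delta_n$, learned to accuracy $\varepsilon$ in total variation. *Polynomial* means bounded by a fixed polynomial in $\log n$ and $1/\varepsilon$, for all members of the family and all $\varepsilon\in(0,1)$. We do not restrict computation.

The statistical dimension $\mathrm{SD}_\varepsilon(\Theta)$ is large when there are types that are all $\varepsilon$-far from some reference belief, although no single bet distinguishes a typical one of them from it.

**Theorem 1.1 (informal).** *A family can be learned at polynomial cost, with incentive compatibility on an inverse polynomial neighborhood of the type space, if and only if its statistical dimension is polynomial.*

Without the neighborhood, the price of incentives is the loss of randomization.

**Theorem 1.2 (informal).** *A family can be learned at polynomial cost, with incentive compatibility on the type space, if and only if a deterministic algorithm learns truthful agents with polynomially many comparisons.*

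Both conditions are strictly stronger than having a polynomial log covering number. That weaker condition characterizes learning under the approximate incentives of [EP20] (Section 4.4).

With incentives for all beliefs, adaptivity itself becomes expensive.

**Theorem 1.3 (informal).** *Suppose the types in $\Theta$ have bounded likelihood ratios. If a mechanism learns $\Theta$ with stakes $1/\gamma$ and is incentive compatible for all beliefs, then $\Theta$ can be learned in $O(\log(2/\gamma))$ rounds of statistical queries, with polynomial overhead. Conversely, for any $\Theta$, an algorithm with $k$ rounds of $m$ statistical queries of tolerance $\lambda$ can be made incentive compatible for all beliefs with stakes $(2km/\lambda)^{O(k)}$.*

The lower bounds hold for randomized mechanisms with arbitrary bounded payment rules. The mechanisms we construct pay the agent's choice on the last question, as in [EP20].

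## 2 Example: A chain of correlations

For $c\in\{0,1\}^\ell$, let $\chi_c(z,b)=b(-1)^{c\cdot z}$, where $z\in\{0,1\}^\ell$ and $b\in\{-1,1\}$. A state is a tuple $(j,i,z,b)$ with $j,i\in\{1,\dots,\ell\}$, so $n=\ell^2 2^{\ell+1}$. A type is given by strings $c_1,\dots,c_\ell\in\{0,1\}^\ell$. With $c_0=0$, its belief is

$$\theta_c(j,i,z,b)=\frac1n\Big(1+\frac12(-1)^{c_{j,i}}\chi_{c_{j-1}}(z,b)\Big).$$

We call this type space the *chain*. It iterates the masked parity construction of [KLN+11]: block $j$ reveals $c_j$ to someone who knows $c_{j-1}$.

A truthful Bob is easy to learn. Knowing $c_{j-1}$, Alice fixes $(j,i)$ and asks whether he would rather bet on $\chi_{c_{j-1}}=1$ or on $\chi_{c_{j-1}}=-1$. The two events have probabilities $\frac{1}{2\ell^2}(1\pm\frac12)$, so his answer reveals $c_{j,i}$. She needs $\ell^2$ questions in all.

Now imagine a Bob who believes in the correlations in the blocks after $j$, but leans the other way in block $j$. Truthful answers would send Alice to the wrong string, and he would never be offered the later bets that he values. To keep him honest, block $j$ should carry stakes comparable to those of all later blocks together. This suggests that the stakes grow geometrically.

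That reasoning is only a heuristic about one design. In Section 5.3 we prove that no design avoids an exponential cost.

**Proposition 2.1.** *The chain can be learned to accuracy $\varepsilon$ with $O(\ell^2)$ questions and stakes $O(\ell/\varepsilon^2)$, by a mechanism that is incentive compatible on a neighborhood of the chain of radius $\Omega(\varepsilon^2/\ell^3)$. Every mechanism that learns it to accuracy $1/40$ and is incentive compatible for all beliefs has cost $2^{\Omega(\ell)}$.*

## 3 Belief elicitation with bounded stakes

### 3.1 The model

There are $n\ge2$ states. The set of beliefs is $\Delta=\Delta_n$, and $u$ is the uniform belief. An *act* is a vector $x\in[0,1]^n$, worth $\alpha\cdot x$ to an agent with belief $\alpha$. Total variation distance is $\|\alpha-\beta\|=\max_x x\cdot(\alpha-\beta)$, with the maximum over acts. The distance to the empty set is taken to be $1$.

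For a finite set $A$ of acts and $y\in\mathbb R^n$, write

$$\|y\|_A=\max_{x\in A}|x\cdot y|,\qquad \bar y=\mathbf 1\cdot y.$$

Products, quotients and inequalities of vectors are coordinatewise.

A *type space* is a nonempty closed set $\Theta\subseteq\Delta$. Let $\Theta^r$ be the set of beliefs within distance $r$ of $\Theta$. Let $N_\varepsilon(\Theta)$ be the smallest size of an $\varepsilon$-cover of $\Theta$ by its own points.

A *mechanism* asks $q\ge1$ adaptively chosen questions, each a choice between two acts. It then outputs a belief and pays an act. It may randomize, with finite support. Given the questions and answers so far, the distribution of its next move does not depend on the agent's strategy. We may therefore regard each move as drawn afresh.

A *strategy* $\sigma$ specifies a possibly random answer at every history. The truthful strategy $\hat\alpha$ chooses the first act exactly when it is worth at least as much as the second under $\alpha$. Let $a_\sigma\in[0,1]^n$ be the expected payment under $\sigma$, and define

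$$W(y)=\max_\sigma y\cdot a_\sigma,\qquad \mathrm{Loss}(\alpha,\sigma)=W(\alpha)-\alpha\cdot a_\sigma .$$

The function $W$ is sublinear on $\mathbb R^n$, that is, subadditive and positively homogeneous.

**Definition 3.1.** A mechanism is *incentive compatible (IC) on* $D\subseteq\Delta$ if $\mathrm{Loss}(\alpha,\hat\alpha)=0$ for all $\alpha\in D$.

**Definition 3.2.** Let $\gamma\in(0,1]$. A mechanism *$(\varepsilon,\gamma)$-learns* $\Theta$ if, whenever $\theta\in\Theta$ and $\mathrm{Loss}(\theta,\sigma)\le\gamma$, its output under $\sigma$ is within $\varepsilon$ of $\theta$ with probability at least $2/3$. Its *stakes* are $1/\gamma$ and its *cost* is $q/\gamma$.

In [EP20], strategies must be consistent with some type. This makes no difference here, because a mechanism can overrule an answer that no belief in $D$ would give after the preceding answers.

Two events of probability at least $2/3$ intersect. So if a mechanism $(\varepsilon,\gamma)$-learns $\Theta$, then for all $\theta,\theta'\in\Theta$ and every $\sigma$,

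$$\|\theta-\theta'\|>2\varepsilon\ \Longrightarrow\ \max\{\mathrm{Loss}(\theta,\sigma),\mathrm{Loss}(\theta',\sigma)\}>\gamma. \tag{1}$$

### 3.2 Preliminaries

Comparing an act $x$ with constant acts determines $\alpha\cdot x$ to within $\lambda$ after $O(\log(2/\lambda))$ truthful answers.

For each outcome of its randomization, a mechanism has at most $2^q$ outputs. Each output is within $\varepsilon$ of at most one member of a set whose pairwise distances exceed $2\varepsilon$. Taking a maximal such subset of $\Theta$ shows that learning to accuracy $\varepsilon$ with probability $2/3$, with or without incentives, requires

$$N_{2\varepsilon}(\Theta)\le 2^{q+1}. \tag{2}$$

We use a bounded logarithmic scoring rule. Put $\tilde\beta=(\beta+u)/2$ and

$$s(\beta)=\mathbf 1+\frac{\ln\tilde\beta+(u\cdot\ln\tilde\beta)\mathbf 1}{2\ln 2n}\in[0,1]^n .$$

Then $\alpha\cdot(s(\alpha)-s(\beta))=\mathrm{KL}(\tilde\alpha\|\tilde\beta)/\ln 2n$, and

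$$\frac{\|\alpha-\beta\|^2}{2\ln 2n}\le\alpha\cdot(s(\alpha)-s(\beta))\le2\|\alpha-\beta\|. \tag{3}$$

The lower bound is Pinsker's inequality. The upper bound follows from $\beta\cdot(s(\alpha)-s(\beta))\le0$. Thus stakes $O(\varepsilon^{-2}\log n)$ always suffice if the agent can report his whole belief.

**Lemma 3.3.** *For every finitely supported distribution $\mu$ on acts and every $\delta\in(0,1]$, there is a set $A$ of $O(\delta^{-4}\log n)$ acts such that, for all $\alpha,\beta\in\Delta$,*

$$\mathbf E_\mu|x\cdot(\alpha-\beta)|\le\delta+\|\alpha-\beta\|_A .$$

*Proof.* Sample $A$ from $\mu$. By Hoeffding's inequality and a union bound, with positive probability each sample average of $x_ix_j$ is within $\delta^2/4$ of its mean. Since $\xi=\alpha-\beta$ has $\ell_1$ norm at most $2$, this gives $\mathbf E_\mu(x\cdot\xi)^2\le\|\xi\|_A^2+\delta^2$. Take square roots and apply Jensen's inequality. ∎

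### 3.3 What incentive compatibility implies

Let $V$ be the random set of beliefs whose truthful answers agree with the entire transcript. All our lower bounds start from the following observation: a strategy can be costly to $\alpha$ only if it rules out every nearby belief for which the mechanism is IC.

**Lemma 3.4.** *If a mechanism with $q$ questions is IC on $D$, then for every $\alpha\in\Delta$ and every strategy $\sigma$,*

$$\mathrm{Loss}(\alpha,\sigma)\le2q\,\mathbf E_\sigma\,\mathrm{dist}(\alpha,V\cap D).$$

*Proof.* Let $h$ be a history ending in a question. Let $W_{h,b}(\alpha)$ be the best expected payoff available after answering $b$, and define the regret

$$R_{h,b}(\alpha)=\max_{b'}W_{h,b'}(\alpha)-W_{h,b}(\alpha)\in[0,1].$$

Each $W_{h,b}$ is a maximum of values of acts, so $R_{h,b}$ is $2$-Lipschitz. Telescoping the continuation values gives

$$\mathrm{Loss}(\alpha,\sigma)=\mathbf E_\sigma\sum_{t=1}^qR_{h_t,b_t}(\alpha).$$

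Fix a transcript of positive probability and a belief $\beta\in V\cap D$. The transcript also has positive probability under $\hat\beta$, and $\mathrm{Loss}(\beta,\hat\beta)=0$. Hence all its regrets vanish at $\beta$, and each is at most $2\|\alpha-\beta\|$ at $\alpha$. If $V\cap D$ is empty, use $R_{h,b}\le1$. ∎

Comparisons are exact, so they can detect arbitrarily small differences in expectation. The next lemma shows that a noticeable loss nevertheless requires a noticeable difference in the expectations of bounded acts.

**Lemma 3.5.** *Let a mechanism with $q$ questions be IC on $\Theta^r$, where $0<r\le1$. For every full-support $\beta\in\Delta$ and every $M\ge1$, there is a finitely supported distribution $\mu$ on acts such that, for all $\alpha\in\Theta$,*

$$\mathrm{Loss}(\alpha,\hat\beta)\le\frac{6q^2}{r}\Big(\frac1M+M\,\mathbf E_\mu|x\cdot(\alpha-\beta)|\Big).$$

*Proof.* Fix a transcript produced by $\hat\beta$. Let $\Psi$ be the span of $\mathbf 1$ and the differences of the pairs offered. Its dimension is $k\le q+1$. The set

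$$F=\{z\ge0:\psi\cdot z=\psi\cdot\beta\text{ for all }\psi\in\Psi\}$$

is contained in $V$.

The set $P=\{\psi\in\Psi:\psi\ge0,\ \beta\cdot\psi\le1\}$ is compact and spans $\Psi$. Choose $\psi_1,\dots,\psi_k\in P$ with the largest absolute determinant in $\Psi$. By Cramer's rule, every $\psi\in P$ equals $\sum_ic_i\psi_i$ with all $|c_i|\le1$.

Let $x_0$ be the indicator of the states where some $\psi_i$ exceeds $M$. Markov's inequality gives $\beta\cdot x_0\le k/M$. For $1\le i\le k$, define the act $x_i=(\mathbf 1-x_0)\psi_i/M$.

Given $\alpha$, the minimax theorem provides an act $x$ with $\mathrm{dist}(\alpha,F)=\alpha\cdot x-\max_{z\in F}z\cdot x$. By linear programming duality, the last maximum equals $\beta\cdot\psi$ for some $\psi\in\Psi$ with $\psi\ge x$. This $\psi$ lies in $P$. Therefore

$$\mathrm{dist}(\alpha,F)\le\alpha\cdot x_0+(\alpha-\beta)\cdot\big((\mathbf 1-x_0)\psi\big)\le\frac kM+M\sum_{i=0}^k|x_i\cdot(\alpha-\beta)|.$$

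For $\alpha\in\Theta$, we have $\mathrm{dist}(\alpha,V\cap\Theta^r)\le\mathrm{dist}(\alpha,V)/r$. Indeed, the two distances coincide if $\mathrm{dist}(\alpha,V)<r$, and otherwise the right side is at least $1$.

Let $\mu$ draw a transcript under $\hat\beta$ and then one of $x_0,\dots,x_k$ uniformly. The result follows from Lemma 3.4 and $2q(q+2)\le6q^2$. ∎

## 4 Characterizing incentive compatible learnability

### 4.1 From deterministic learners to mechanisms

A mechanism is IC if it always pays an item from a fixed menu and gives a truthful agent his favorite item. An approximate estimate of the belief narrows the menu to a shortlist. We keep all shortlists small with the exponential shifts of Miller, Peng, Vladu and Xu [MPVX15, Lemma 2.2].

**Lemma 4.1.** *Let $\Gamma=\varepsilon^2/(2\ln2n)$, $N=N_{\Gamma/8}(\Theta)$ and $\eta=\Gamma/(32\ln4N)$. Suppose a deterministic algorithm with $Q$ comparisons learns every truthful agent in $D\supseteq\Theta$ to within $\eta$. Then a deterministic mechanism with $2Q+1$ questions is IC on $D$ and $(\varepsilon,\Gamma/12)$-learns $\Theta$.*

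*Proof.* For each $\beta$ in a smallest $\Gamma/8$-cover, draw an independent exponential bonus $b_\beta$ with mean $8\eta$. Put $x_\beta=(s(\beta)+b_\beta\mathbf 1)/2$. With probability at least $3/4$, all bonuses are at most $\Gamma/4$, and then each $x_\beta$ is an act.

For each of the at most $2^Q$ outputs $\alpha'$ of the algorithm, give $\beta$ the score $\alpha'\cdot s(\beta)+b_\beta$. The *shortlist* of $\alpha'$ consists of the items whose score is within $4\eta$ of the highest.

A shortlist has more than $k$ items with probability at most $2^{-k}$. To see this for $k<N$, condition on which $k$ scores are highest and on the values of all other scores. Let $t$ be the largest of the others. By memorylessness, the top $k$ scores are independent, and each is a constant at least $t$ plus an exponential with mean $8\eta$. They must all be at most $t+4\eta$, which for each has probability at most $1/2$.

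Taking $k=Q+1$ and a union bound, we can fix bonuses that are at most $\Gamma/4$ and give shortlists of size at most $Q+1$. The mechanism runs the algorithm and then goes through the resulting shortlist, comparing each item with the current favorite. It pays the final favorite $x_\beta$ and outputs $\beta$.

For a truthful $\alpha\in D$, the estimate is within $\eta$, so every best item of the whole menu is shortlisted. Every strategy receives a menu item. Hence the mechanism is IC on $D$.

For $\theta\in\Theta$, (3) shows that the best item is worth at least $(\theta\cdot s(\theta)-\Gamma/4)/2$. An item with $\|\beta-\theta\|>\varepsilon$ is worth at most $(\theta\cdot s(\theta)-3\Gamma/4)/2$. An inaccurate output thus costs at least $\Gamma/4$, so a strategy with loss at most $\Gamma/12$ produces one with probability at most $1/3$. ∎

### 4.2 The statistical dimension

**Definition 4.2.** $\mathrm{SD}_\varepsilon(\Theta)$ is the supremum of the numbers $d\ge1$ for which there are a belief $\beta\in\Delta$ and a finitely supported distribution $\pi$ on $\{\theta\in\Theta:\|\theta-\beta\|>\varepsilon\}$ with

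$$\mathbf E_{\theta\sim\pi}|x\cdot(\theta-\beta)|\le1/d\quad\text{for every act }x.$$

It is $1$ if there is no such number.

**Proposition 4.3.** *If a mechanism with $q$ questions is IC on $\Theta^r$, with $0<r\le1$, and $(\varepsilon,\gamma)$-learns $\Theta$, then*

$$\mathrm{SD}_{3\varepsilon}(\Theta)\le\max\Big\{\frac2\varepsilon,\Big(\frac{24q^2}{r\gamma}\Big)^2\Big\}.$$

*Proof.* Let $\beta$ and $\pi$ witness a value $d>2/\varepsilon$ at scale $3\varepsilon$. By perturbing $\beta$ and decreasing $d$ arbitrarily little, we may assume that $\beta$ has full support.

Call $\theta$ in the support of $\pi$ *content* if $\mathrm{Loss}(\theta,\hat\beta)\le\gamma$. If some $\theta_0$ is content, choose an act $x$ with $x\cdot(\theta_0-\beta)>3\varepsilon$. By (1), every content $\theta$ is within $2\varepsilon$ of $\theta_0$, so $x\cdot(\theta-\beta)>\varepsilon$. Content types therefore have probability at most $1/(\varepsilon d)<1/2$.

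Averaging Lemma 3.5 over $\pi$, with $M=\sqrt d$, gives

$$\frac\gamma2\le\mathbf E_\pi\,\mathrm{Loss}(\theta,\hat\beta)\le\frac{12q^2}{r\sqrt d}.\qquad∎$$

For the converse we adapt Feldman's multiplicative weights algorithm [Fel17], using Lemma 3.3 to make it deterministic.

**Lemma 4.4.** *Let $d=\mathrm{SD}_\eta(\Theta)$ and $0\le r\le1/(10d)$. A deterministic algorithm with $O(d^6\log^2n\,\log2d)$ comparisons learns every truthful agent in $\Theta^r$ to within $\eta+r$.*

*Proof.* Fix $\beta$, and call $\theta\in\Theta$ *far* if $\|\theta-\beta\|>\eta$. For each finitely supported distribution on far types, some act satisfies $\mathbf E|x\cdot(\theta-\beta)|\ge1/d$. By convexity, it can be taken from the finite set $\{0,1\}^n$.

The minimax theorem now gives a distribution $\mu$ on acts with $\mathbf E_\mu|x\cdot(\theta-\beta)|\ge1/d$ for every far $\theta$. By Lemma 3.3, there is a set $A_\beta$ of $O(d^4\log n)$ acts with $\|\theta-\beta\|_{A_\beta}\ge1/(2d)$ for every far $\theta$.

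Let $\alpha\in\Theta^r$ be the agent's belief and put $\lambda=1/(10d)$. Start with $\beta=u$ and repeat the following.

1. Estimate $\alpha\cdot x$ to within $\lambda$ for each $x\in A_\beta$.
2. If every estimate is within $2\lambda$ of $\beta\cdot x$, output $\beta$.
3. Otherwise, after replacing $x$ by $\mathbf 1-x$ if necessary, we know an act with $x\cdot(\alpha-\beta)\ge\lambda$. Multiply $\beta$ by $e^{\lambda x}$ and renormalize.

By Hoeffding's lemma, an update lowers $\mathrm{KL}(\alpha\|\beta)$ by at least $\lambda^2-\lambda^2/8$. Initially this divergence is at most $\ln n$, so there are $O(d^2\log n)$ updates.

At termination, a type $\theta$ within $r$ of $\alpha$ satisfies $\|\theta-\beta\|_{A_\beta}\le4\lambda<1/(2d)$. It is not far, so $\|\alpha-\beta\|\le\eta+r$. ∎

**Theorem 1.1.** *For a family of type spaces, the following are equivalent.*

1. *$\mathrm{SD}_\varepsilon(\Theta)$ is polynomial.*
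2. *For every $\Theta$ and $\varepsilon$, some mechanism $(\varepsilon,\gamma)$-learns $\Theta$ and is IC on $\Theta^r$, where its cost and $1/r$ are polynomial.*

*When these hold, the mechanisms can be taken deterministic, with stakes $O(\varepsilon^{-2}\log n)$.*

*Proof.* Proposition 4.3 shows that the second statement implies the first.

Assume the first. Lemma 4.4 with $r=0$, together with (2), shows that $\log N_\varepsilon(\Theta)$ is polynomial. Hence the number $\eta$ in Lemma 4.1 is inverse polynomial, and $d=\mathrm{SD}_{\eta/2}(\Theta)$ is polynomial. Put $r=\min\{\eta/2,1/(10d)\}$. Lemma 4.4 learns $\Theta^r$ to within $\eta$ with polynomially many comparisons. Apply Lemma 4.1 with $D=\Theta^r$. ∎

### 4.3 Incentives on the type space alone

**Theorem 1.2.** *A family has polynomial cost mechanisms that learn $\Theta$ and are IC on $\Theta$ if and only if it has deterministic algorithms that learn truthful agents in $\Theta$ with polynomially many comparisons.*

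The reason is that Lemma 3.4 applies even to a respondent who adapts to the random questions. We can therefore derandomize by determinacy, as is done for online algorithms in [BBK+94].

*Proof.* Deterministic algorithms yield mechanisms by (2) and Lemma 4.1 with $D=\Theta$.

Conversely, take a mechanism with $q$ questions that is IC on $\Theta$ and $(\varepsilon,\gamma)$-learns it. Let $\eta=\min\{\varepsilon,\gamma/(4q)\}$, and fix an $\eta$-cover of size $N=N_\eta(\Theta)$. Say that a cover point is *excluded* if no type within $\eta$ of it is consistent with the answers received.

Consider two cover points more than $2\varepsilon$ apart. For any strategy, (1) and Lemma 3.4 show that one of them, $\theta$, satisfies $\mathbf E\,\mathrm{dist}(\theta,V\cap\Theta)>\gamma/(2q)$. Distances are at most $1$, so $\theta$ is excluded with probability at least $\gamma/(4q)$.

Run the mechanism $R=\lceil8q\gamma^{-1}\ln2N\rceil$ times. Conditional on the past, the respondent's behavior in each run is a strategy. So against any respondent, with probability at least $1-N^2e^{-R\gamma/(4q)}>0$, every such pair has an excluded member.

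Now consider the finite game of perfect information in which the analyst chooses each question from the support of the repeated mechanism. She wins if every such pair has an excluded member. We have shown that the respondent has no winning strategy. By backward induction, the analyst has a deterministic one.

When she wins, the consistent types have diameter at most $2\varepsilon+2\eta\le4\varepsilon$, and she outputs any of them. She asks $qR$ questions. This is polynomial, since (2), applied at accuracy $\eta/2$, shows that $\log N$ is polynomial. ∎

### 4.4 Approximate incentives, and separations

Following [EP20], call a mechanism *$(\tau,\nu)$-IC on $\Theta$* if the following holds for every type and strategy. With probability at least $1-\nu$ over independent runs, the act paid under the strategy is worth at most $\tau$ more than the act paid under truthful answers.

**Proposition 4.5.** *A family can be learned by $(\tau,\nu)$-IC mechanisms, at cost polynomial in $\log n$, $1/\varepsilon$, $1/\tau$ and $1/\nu$, if and only if $\log N_\varepsilon(\Theta)$ is polynomial.*

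*Proof.* Necessity is (2). For sufficiency, let $\Gamma$ be as in Lemma 4.1, assume $\nu\le\Gamma/12$, and put $\eta=\min\{\tau,\Gamma/12\}/14$.

Draw $t$ from a fine grid in $[0,1]$, and use binary search to find the first $i$ with $\theta_1+\dots+\theta_i\ge t$. With $\lceil\log_2n\rceil$ truthful comparisons, this samples from a distribution within $\eta$ of $\theta$.

Now apply the minimum distance estimate of Yatracos [Yat85]. For each pair in a smallest $\eta$-cover, fix an event attaining their distance. With probability at least $1-\nu$, a sample of size $O(\eta^{-2}\log(N_\eta/\nu))$ estimates the $\theta$-probabilities of all these events to within $2\eta$. The cover point nearest $\theta$ then fits the estimates to within $3\eta$. So the best fitting cover point $\beta$ is within $6\eta$ of it, and within $7\eta$ of $\theta$.

Output $\beta$, and offer $s(\beta)$ as both options in a last question. No payment is worth more than $\theta\cdot s(\theta)$. By (3), truthful answers come within $14\eta$ of this with probability at least $1-\nu$, so the mechanism is $(\tau,\nu)$-IC. A strategy with loss at most $\Gamma/6$ earns at least $\theta\cdot s(\theta)-\Gamma/3$. By (3), it is accurate with probability at least $2/3$. ∎

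The three characterizations describe different families. On the $n=2^{\ell+1}$ states $(z,b)$, let $\mathcal P$ consist of the beliefs $(1+\chi_c/2)/n$. Write $\hat x(c)=n^{-1}x\cdot\chi_c$. By Bessel's inequality, for every act $x$ and uniformly random $c$,

$$\mathbf E_c|\hat x(c)|\le2^{-\ell/2}. \tag{4}$$

Each type is at distance $1/4$ from $u$. Hence $\mathrm{SD}_\varepsilon(\mathcal P)\ge2^{\ell/2+1}$ for $\varepsilon<1/4$. On the other hand, a generic act has distinct values under the $2^\ell$ types, so $\ell$ deterministic comparisons identify the type. Thus $\mathcal P$ satisfies the conditions of Theorem 1.2 but not those of Theorem 1.1.

Next take $\Theta=\mathcal P^r$ with $r=2^{-\ell/8}$. Its log covering number is at most $\ell$ for $\varepsilon\ge r$. For $\varepsilon<r$ it is $O(n\log(2/\varepsilon))$, which is polynomial because $n\le2\varepsilon^{-8}$. Yet Proposition 4.3 shows that exact incentive compatibility on $\Theta$ forces $q^2/\gamma=\Omega(2^{\ell/8})$ at accuracy $1/40$. Thus $\Theta$ satisfies the conditions of Proposition 4.5 but not those of Theorem 1.2.

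## 5 Stakes and adaptivity

A *$(k,m,\lambda)$ statistical query algorithm* is a deterministic algorithm with $k$ rounds. In each round it submits at most $m$ acts and receives their values under the unknown type, each with an adversarial error of at most $\lambda\le1$. We extend its behavior arbitrarily to answers that violate this bound.

A type space is *$L$-bounded* if its members have full support and $\theta\le L\theta'$ for all $\theta,\theta'\in\Theta$.

**Theorem 1.3.**

**(a)** *Fix $L\ge1$ and let $\Theta$ be $L$-bounded. Suppose a mechanism with $q$ questions is IC on $\Delta$ and $(\varepsilon,\gamma)$-learns $\Theta$. Then a $(k,m,\lambda)$ statistical query algorithm learns $\Theta$ to within $2\varepsilon$, where*

$$k=O_L(\log(2/\gamma)),\qquad m,\ 1/\lambda\le(2q\gamma^{-1}\log_2n)^{O_L(1)}.$$

**(b)** *Let $\Theta$ be any type space, and suppose a $(k,m,\lambda)$ statistical query algorithm learns it to within $\varepsilon$. Then a mechanism with $O(km\log(2km/\lambda))$ questions is IC on $\Delta$ and $(\varepsilon,\gamma)$-learns $\Theta$, where*

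$$1/\gamma=12\,(600km^2/\lambda^2)^k .$$

For $L$-bounded families this gives a further equivalence, with growth measured in $\varepsilon^{-1}\log n$. Incentives for all beliefs are available at quasipolynomial cost exactly when the family can be learned in polylogarithmically many rounds with quasipolynomial $m/\lambda$.

### 5.1 Small stakes imply few rounds

The proof of part (a) considers how much the agent would gain from receiving a private signal before the experiment. We restrict attention to signals that barely change the values of the acts queried so far. Each phase of our algorithm shrinks the possible gain by a constant factor. But as long as two distant types agree on the queries, some such signal has a gain of order $\gamma$.

Set

$$\rho=\frac1{2L},\qquad S=\lceil L^2\ln(2L^2)\rceil,\qquad T=\lceil8L^2\ln(2L/\gamma)\rceil,\qquad \zeta=\frac{\gamma}{16L^3},$$

$$M=\frac{12q^2}{\zeta},\qquad K=6q^2M,\qquad \lambda=\frac{\zeta}{32KS\,12^T}.$$

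Apply Lemma 3.5 with type space $\Delta$ and $r=1$, followed by Lemma 3.3 with $\delta=M^{-2}$. For each $\beta\in\Theta$, we obtain a set $C_\beta$ of $O(M^8\log n)$ acts such that, by homogeneity,

$$G_\beta(z):=W(z)-z\cdot a_{\hat\beta}\le\zeta\bar z+K\|z-\bar z\beta\|_{C_\beta}\qquad\text{for all }z\ge0. \tag{5}$$

On $\mathbb R^n$, the function $G_\beta$ is nonnegative and sublinear.

Let $\theta\in\Theta$ be the unknown type. The operation $\mathrm{Fit}(A)$ queries the acts in $A$ in one round and returns any $\theta'\in\Theta$ that matches the answers to within $\lambda$. Thus $\|\theta'-\theta\|_A\le2\lambda$. For a vector $h$, write $hA=\{hx:x\in A\}$. The algorithm is as follows.

1. Set $A_0=\{\mathbf 1\}$.
2. For $t=0,\dots,T-1$:
   - (a) Set $\beta=\mathrm{Fit}(A_t)$ and $B=A_t\cup C_\beta$.
   - (b) Start with $g=0$ and $e=\beta$. Repeat $S$ times: set $h=e/(L\beta)$ and $\theta'=\mathrm{Fit}(hB)$, then replace $g$ by $g+h$ and $e$ by $e-h\theta'$.
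   - (c) Set $A_{t+1}=B\cup(g/L)B$.
3. Output $\theta^*=\mathrm{Fit}(A_T)$.

Step 2(b) finds weights $g$ that make $\theta$ resemble $\beta$ on $B$, apart from a small remainder $e$.

**Lemma 5.1.** *All queries are acts, and at the end of step 2(b),*

$$\mathbf 1/L\le g\le L\mathbf 1,\qquad 0\le e\le\rho\theta,\qquad\|g\theta+e-\beta\|_B\le2S\lambda .$$

*Proof.* Each repetition multiplies $e$ by $\mathbf 1-\theta'/(L\beta)$, whose entries lie in $[0,1-L^{-2}]$. So after $i$ repetitions, the next $h$ has entries in $[0,(1-L^{-2})^i/L]$. The first $h$ equals $\mathbf 1/L$. Summing gives the bounds on $g$, and shows that all queries are acts.

At the end, $e\le\exp(-S/L^2)\beta\le\beta/(2L^2)\le\rho\theta$. Finally, $g\theta+e$ starts at $\beta$. Each repetition changes it by $h(\theta-\theta')$, and $\|h(\theta-\theta')\|_B\le2\lambda$. ∎

A *splitting* is a finite list $Y=(y_j)$ of nonnegative vectors with sum $\theta$. It represents a signal that produces the posterior $y_j/\bar y_j$ with probability $\bar y_j$. Define

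$$U(y)=W\big((1-\rho)y+\rho\bar y\theta\big),\qquad\Pi y=y-\bar y\theta,$$

$$\mathrm{gain}(Y)=\sum_jU(y_j)-U(\theta),\qquad\mathrm{def}_t(Y)=\sum_j\|\Pi y_j\|_{A_t}.$$

The function $U$ is sublinear. The gain is the value of the signal after each posterior is mixed with the prior. It is at most $1$, because $U(y_j)\le\bar y_j$ and $U(\theta)\ge0$. The *defect* $\mathrm{def}_t$ measures how much the signal changes the values of the acts in $A_t$.

**Lemma 5.2.** *Let $\mathrm{def}_{t+1}(Y)\le\delta$, where $\delta\ge2S\lambda$. Then there is a splitting $Y'$ with $\mathrm{def}_t(Y')\le12\delta$ and*

$$\mathrm{gain}(Y')\ge\Big(1+\frac1{2L^2}\Big)\mathrm{gain}(Y)-\zeta-8K\delta .$$

*Proof.* Take $\beta,B,g,e$ from phase $t$, and put

$$z_j=gy_j+\bar y_je,\qquad w_j=z_j-\bar y_j\beta,\qquad v_j=z_j-\rho\bar y_j\theta,\qquad v=\sum_jv_j .$$

By Lemma 5.1, we have $z_j\ge0$, $v_j\le gy_j\le Ly_j$, and $v=g\theta+e-\rho\theta\ge\rho\theta$. Let $Y'$ consist of the vectors

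$$y_j-v_j/L\ \ (\text{all }j),\qquad \rho y_j/L\ \ (\text{all }j),\qquad (v-\rho\theta)/L .$$

They are nonnegative and sum to $\theta$.

Since $w_j=g\,\Pi y_j+\bar y_j(g\theta+e-\beta)$ and $(g/L)B\subseteq A_{t+1}$,

$$\sum_j\|w_j\|_B\le L\delta+2S\lambda\le2L\delta. \tag{6}$$

Also $|\bar w_j|\le\|w_j\|_B$, because $\mathbf 1\in B$.

*The defect.* We have $\Pi v_j=\Pi w_j+\bar y_j(\beta-\theta)$ and $\|\Pi w_j\|_{A_t}\le2\|w_j\|_B$. Therefore

$$\sum_j\|\Pi v_j\|_{A_t}\le4L\delta+2\lambda\le5L\delta.$$

Since $A_t\subseteq A_{t+1}$, the three groups in $Y'$ contribute at most $6\delta$, $\delta$ and $5\delta$ to $\mathrm{def}_t(Y')$.

*The gain.* Define the linear function $\Lambda(y)=a_{\hat\beta}\cdot((1-\rho)y+\rho\bar y\theta)$, which satisfies $\Lambda\le U$. From $\bar v_j=\bar w_j+(1-\rho)\bar y_j$, we get

$$(1-\rho)v_j+\rho\bar v_j\theta=(1-\rho)z_j+\rho\bar w_j\theta .$$

Also $G_\beta(\pm\theta)\le1$, $\bar z_j=\bar y_j+\bar w_j$, and $z_j-\bar z_j\beta=w_j-\bar w_j\beta$. Hence (5) gives

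$$U(v_j)-\Lambda(v_j)\le G_\beta(z_j)+|\bar w_j|\le\zeta\bar y_j+(2K+2)\|w_j\|_B .$$

Sum over $j$, and use (6), $K\ge1$ and $\Lambda(v)\le U(v)$, to obtain

$$\sum_jU(v_j)\le U(v)+\zeta+8KL\delta. \tag{7}$$

Sublinearity gives $U(y_j-v_j/L)\ge U(y_j)-U(v_j)/L$ and $U(v-\rho\theta)\ge U(v)-\rho U(\theta)$. Adding the three groups,

$$\mathrm{gain}(Y')\ge\Big(1+\frac\rho L\Big)\mathrm{gain}(Y)-\frac1L\Big(\sum_jU(v_j)-U(v)\Big).$$

The claim now follows from (7). ∎

*Proof of Theorem 1.3(a).* The algorithm uses $T(S+1)+1$ rounds, and $|A_{t+1}|\le2(|A_t|+|C_\beta|)$. Since $12^T=(2/\gamma)^{O_L(1)}$, the bounds on $k$, $m$ and $\lambda$ hold.

Suppose that $\|\theta^*-\theta\|>2\varepsilon$. Then $\mathrm{Loss}(\theta^*,\hat\theta)>\gamma$ by (1). Put

$$y_1=\frac{\rho(\theta^*-\rho\theta)}{1-\rho},\qquad y_2=\theta-y_1 .$$

As $\Theta$ is $L$-bounded, $0\le y_1\le2\rho\theta^*\le\theta$. So $Y=(y_1,y_2)$ is a splitting. We have $\Pi y_1=-\Pi y_2=\frac{\rho}{1-\rho}(\theta^*-\theta)$, and hence $\mathrm{def}_T(Y)\le4S\lambda$. Using $W(\theta)=\theta\cdot a_{\hat\theta}$,

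$$\mathrm{gain}(Y)=W(\rho\theta^*)+W(\theta-\rho\theta^*)-W(\theta)\ge\rho\,\mathrm{Loss}(\theta^*,\hat\theta)>\rho\gamma .$$

Apply Lemma 5.2 for $t=T-1,\dots,0$, starting with $\delta=4S\lambda$. Throughout, $\delta\le4S\lambda\,12^T$, so the error term is at most $2\zeta=\rho\gamma/(4L^2)$. Each application therefore multiplies the gain by at least $1+1/(4L^2)\ge\exp(1/(8L^2))$. The final gain exceeds $\rho\gamma\cdot2L/\gamma=1$, which is impossible. ∎

### 5.2 A mechanism based on nested menus

For part (b), we follow the heuristic of Section 2 and let each round outweigh all later rounds. Random offsets keep the agent away from indifference, except with small probability.

*Proof of Theorem 1.3(b).* Assume each round has exactly $m$ queries. Put $w=\lambda/(12km)$ and $H=25m/\lambda$.

*Intervals.* Independently for each round, choose an offset uniformly from $\{0,w,\dots,\lambda-w\}$. Use it to cut the line into intervals $I=[p,p+\lambda)$, and keep those that meet $[0,1]$. The *core* of $I$ is $[p+w,p+\lambda-w]$.

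For a given round, let $Z$ consist of the points $p\pm w$, where $p$ ranges over the endpoints of these intervals. Then $|Z|\le8/\lambda$ and $Z\subseteq[-2,3]$. Define

$$f(a)=\sum_{z\in Z}\max\{a-z,0\},\qquad f_I(a)=\sum_{z\in Z,\ z\le p+w}(a-z).$$

The affine function $f_I$ is at most $f$, with equality on the core of $I$. Outside $I$, it is at most $f-w$, as the term $z=p+w$ or $z=p+\lambda-w$ shows.

*Menus.* View the algorithm as a tree. A node has queries $x_1,\dots,x_m$ and one child for each tuple $(I_1,\dots,I_m)$. That child corresponds to answering with the left endpoints of the intervals.

A leaf has the menu $\{\mathbf 1\}$, whose item is labeled by the algorithm's output. The menu of an internal node consists of the acts $\frac12\mathbf 1+y/(2H)$, for the following two kinds of $y$.

- *Exits:* $y=\sum_i\sum_{z\in J_i}(x_i-z\mathbf 1)$, for any sets $J_i\subseteq Z$. These have arbitrary labels.
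- *Continuations:* $y=\sum_if_{I_i}(x_i)+wx'$, where $x'$ is in the menu of the child $(I_1,\dots,I_m)$ and $f_{I_i}$ is applied coordinatewise. These inherit the label of $x'$.

The entries of $y$ lie in $[-H,H]$, so all items are acts.

*Questions and incentives.* Fix any $\alpha\in\Delta$. Its *own child* is the one with $\alpha\cdot x_i\in I_i$ for all $i$. The best exit has $\alpha\cdot y=F$, where $F=\sum_if(\alpha\cdot x_i)\ge0$. A continuation through any other child has $\alpha\cdot y\le F-w+w=F$. So a best item is either the best exit or the continuation of a best item of the own child.

Binary search on the grid $w\mathbb Z$ determines both the own child and the best exit, using $O(m\log(1/w))$ comparisons. Doing this at each level leaves $k+1$ candidate items in the root menu. The mechanism compares them in turn, pays the final favorite and outputs its label.

For every choice of offsets, a truthful agent obtains a best item of the root menu, and every strategy obtains some item of that menu. The mechanism is therefore IC on $\Delta$.

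*Stakes.* Let $\alpha\in\Theta$, and follow its own children to a leaf. The answers along this path are within $\lambda$ of the truth, so the leaf's label is accurate.

A value lies outside its core only if it is at distance less than $w$ from an endpoint. The queries in a round depend only on earlier offsets, so this has probability at most $2/(12km)$ per query. With probability at least $5/6$, all values on the path lie in their cores.

On this event, consider a node on the path that is $j$ levels above the leaf. We claim that the item leading to the leaf is worth at least $1/2$, and beats every other item by at least $\frac12(w/2H)^j$. By induction, it has $\alpha\cdot y\ge F+w/2$. Exits and continuations through other children have $\alpha\cdot y\le F$, and gaps within the own child are multiplied by $w/(2H)$. This proves the claim.

At the root, the gap is at least $\frac12(w/2H)^k=6\gamma$. For a strategy with loss at most $\gamma$, the probability that the event occurs and another item is paid is thus at most $1/6$. The output is accurate with probability at least $2/3$. ∎

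### 5.3 The chain revisited

*Proof of Proposition 2.1.* The $\ell^2$ questions of Section 2 recover $c$ from any belief within $1/(5\ell^2)$ of $\theta_c$. Apply Lemma 4.1 with $D=\Theta^r$ and $r=\min\{\eta,1/(5\ell^2)\}$. Since $N\le2^{\ell^2}$ and $\ln n=O(\ell)$, this proves the first statement.

For the second, let $\ell$ be large. We show that no $(k,m,\lambda)$ statistical query algorithm with $k\le\ell/2-1$ and $km/\lambda\le2^{\ell/2-1}$ has accuracy $1/20$.

Choose $c_1,\dots,c_\ell$ independently and uniformly. Write $\theta_c=u+\xi_1+\dots+\xi_\ell$, where $\xi_j$ is supported on block $j$. Answer the queries in round $t$ using $u+\xi_1+\dots+\xi_t$. A query $x$ in round $t$ then depends only on $c_1,\dots,c_{t-1}$.

For $j>t$, the string $c_{j-1}$ is independent of $x$. Applying (4) to each restriction $x(j,i,\cdot,\cdot)$ gives $\mathbf E|x\cdot\xi_j|\le2^{-\ell/2}/(2\ell)$. Each answer therefore has expected error at most $2^{-\ell/2}/2$. By Markov's inequality and a union bound, all answers are within $\lambda$ with probability at least $3/4$.

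The answers and the output depend only on $c_1,\dots,c_k$. Resample the later strings to obtain $c'$. With probability at least $1/2-\ell2^{-\ell}>0$, the answers are valid for both types and $c_j\ne c'_j$ for all $j>k$.

In that case, consider the blocks $j\ge k+2$, of which there are at least $\ell/2$. In each, the two beliefs differ by $1/n$ on half the states. Thus $\|\theta_c-\theta_{c'}\|\ge1/8$, and the output cannot be within $1/20$ of both.

The chain is $3$-bounded. By Theorem 1.3(a), a mechanism with accuracy $1/40$ that is IC on $\Delta$ must therefore satisfy $\log(2/\gamma)=\Omega(\ell)$ or $(q\ell/\gamma)^{O(1)}\ge2^{\ell/2-1}$. Either way, $q/\gamma\ge2^{\Omega(\ell)}$. ∎

## 6 Concluding remarks

Once stakes are counted, the complexity of incentive compatible belief elicitation depends on what is promised to the subject. Approximate incentives are governed by the covering number. Exact incentives on the type space correspond to deterministic learning, and exact incentives on a small neighborhood correspond to the statistical dimension. Incentives for all beliefs, when likelihood ratios are bounded, also restrict the number of rounds. The examples in Sections 2 and 4.4 show that each step can raise the cost exponentially.

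Our characterizations are not tight within polynomial factors, and the two parts of Theorem 1.3 differ by a logarithmic factor in the exponent of the stakes. We have not characterized incentives for all beliefs when likelihood ratios are unbounded. The proof of Lemma 3.4 needs little beyond bounded expected utility, so it may also be a useful starting point for other preference environments.
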